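\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\E}{\mathrm{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof for #1}.}
\newcommand{\epf}{\hfill$\square$}

\begin{document}

\title{Beyond Double-Barrier Equilibria under Stochastic Quasi-Hyperbolic Discounting in the Cram\'er--Lundberg Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study dividends and compulsory capital injections for a firm whose managers have stochastic quasi-hyperbolic preferences with bias factor $\beta<1$. Earnings follow a Cram\'er--Lundberg process whose claims have a finite mean and a continuous positive density, and injections are costly enough that an unbiased firm holds reserves. We consider all pure stationary Markov equilibria. Exactly one is a double-barrier strategy, and we give a necessary and sufficient condition for it to be the only equilibrium. When the condition fails, we construct a continuum of equilibria with gradual payouts, each strictly better for the firm and for every manager. We then find exactly how much firm value, at zero initial reserve, the best equilibria can guarantee over all mean lengths of the present period. The worst-case loss is asymptotic to $C(1-\beta)^{3/2}$ as $\beta\uparrow1$, with $C$ explicit. In contrast, for every $\beta<1$ the double-barrier equilibrium loses the whole benefit of holding reserves once the present is short enough, and it is then a worst equilibrium.
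\end{abstract}

\section{Introduction}

A present-biased decision maker discounts the near future at a higher rate than the distant future, and so wishes to revise her plans as time passes (\citealp{Strotz}; \citealp{Laibson}). In the stochastic quasi-hyperbolic model of \cite{HL}, each self is in control for an exponential time with rate $\lambda$. She discounts at rate $\delta$ and puts an extra weight $\beta<1$ on what happens after she leaves. Behavior is described by a Markov-perfect equilibrium (MPE) of the game among the selves. Since a game may have many equilibria, the loss in one of them need not be a loss that present bias makes unavoidable.

\cite{YWZ} study this game for a firm that pays dividends and must cover deficits at a cost $\phi>1$ per unit. For spectrally positive L\'evy earnings they show that a double-barrier strategy is an MPE, and that its dividend barrier $b^*$ is at most the optimal barrier $b^E$ of an unbiased firm. They measure the impact of present bias by the difference between the firm values at these two barriers, and they close by proposing the same approach for spectrally negative processes. Equilibria of barrier or lump-sum type are also the subject of \cite{CLZ} for the dual model, \cite{CZH} for the Cram\'er--Lundberg model with transaction costs, and \cite{ZSY} for diffusions. Reflection equilibria under other non-exponential discount functions are studied by \cite{LLY} and \cite{CGLL}.

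In this paper we ask how far the double-barrier equilibrium can be improved in the basic spectrally negative model, that of Cram\'er and Lundberg. Claims arrive at rate $p$ and have a finite mean and a continuous positive density. We assume $p(\phi-1)>\delta$, which is the condition for $b^E>0$. We keep the preferences and the equilibrium concept of \cite{YWZ}, so that all equilibria are pure, stationary and Markov. There is exactly one double-barrier MPE, in line with their proposal. However, it can overstate the unavoidable cost of present bias by an arbitrarily large factor. We prove the following.

\begin{enumerate}
\item Let $D$ be the expected discount function of a self and $\tau_1$ the time of the first claim. The MPE is unique if and only if $\phi\,\E[D(\tau_1)]\le1$. Otherwise there is a continuum of equilibria in which dividends are paid at a rate depending continuously on the reserve. Each of them strictly improves on the double-barrier MPE, for the firm and for the current self, at every reserve level (Theorems \ref{t:cont} and \ref{t:unique}).
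\item As $\lambda\to\infty$, the set of all equilibrium firm values at zero reserve converges to an interval that we identify. The double-barrier MPE gives its lower endpoint. Its upper endpoint is reached or exceeded by some MPE for \emph{every} $\lambda$ (Theorem \ref{t:loss}).
\item The loss at the upper endpoint is asymptotic to $C(1-\beta)^{3/2}$ as $\beta\uparrow1$. The loss at the lower endpoint is positive and does not depend on $\beta$ (Theorem \ref{t:loss}).
\end{enumerate}

Two ideas in the construction come from earlier work. Indeterminacy of Markov equilibria is known in deterministic savings and growth models with strictly concave utility (\citealp{KS}; \citealp{Karp}; \citealp{EL}). As in the last two papers, our free parameter arises because an equilibrium equation degenerates at a steady state. With Brownian noise, on the other hand, \cite{HL} obtain uniqueness in the limit $\lambda\to\infty$ of their savings model. The second idea is to use an absolutely continuous control in a time-inconsistent singular control problem. \cite{BLR} do this for a diffusion inventory model, with an exploding rate, at parameters for which no reflection equilibrium exists. Our rates are bounded and our equilibria coexist with the barrier. To our knowledge the uniqueness criterion and the sharp bound on the loss are new. The bound covers all pure stationary Markov strategies, with no assumption on their form or on the continuity of their firm values.

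Section \ref{s:model} sets up the game. Subsection \ref{s:class} introduces the candidate strategies, Subsection \ref{s:mpe} constructs the equilibria, and Subsection \ref{s:impact} bounds the loss. Section \ref{s:unique} treats uniqueness, Section \ref{s:example} gives an example in closed form, and Section \ref{s:concl} concludes. The proofs are in the Appendix.

\section{Problem Formulation}\label{s:model}

The uncontrolled reserve is
$$X(t)=x+ct-\sum_{i=1}^{N(t)}\xi_i,$$
where $c>0$, $N$ is a Poisson process with rate $p$, and the positive claims $\xi_i$ are i.i.d.\ and independent of $N$. Their distribution function $F$ has a finite mean $m$ and a density $f$ that is continuous on $[0,\infty)$ and positive on $(0,\infty)$. Throughout the paper,
\begin{equation}\label{standing}
\delta>0,\qquad \lambda>0,\qquad 0<\beta<1,\qquad p(\phi-1)>\delta .
\end{equation}
We use the constants
\begin{equation}\label{constants}
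q:=\delta+\lambda,\qquad k:=\frac{p\phi}{p+\delta}\in(1,\phi),\qquad
\gamma:=\frac{p+q-p\phi}{\lambda\beta}=\frac1\beta-\frac{p(\phi-1)-\delta}{\lambda\beta}.
\end{equation}
Note that $\gamma\uparrow1/\beta$ as $\lambda\to\infty$.

A control is a pair $(R,L)$ of adapted non-decreasing c\`adl\`ag processes vanishing at $0-$, namely the cumulative injections and dividends. It is \emph{admissible} if $U:=X-L+R\ge0$ and $\E_x\int_0^\infty e^{-\delta t}dR(t)<\infty$. Integrals include the atom at time $0$. The initial reserve $x$ may be negative, in which case $R(0)\ge-x$.

Between claims, a feedback rule produces a deterministic path. We take this as the definition, so that bands, lump sums, irregular payout rates and voluntary injections are all allowed.

\begin{definition}
A (pure) stationary Markov strategy $\pi$ is a family of \emph{plans} $(R_x,L_x)$, $x\in\R$. These are non-negative non-decreasing c\`adl\`ag functions of $t\ge0$, jointly Borel in $(x,t)$, such that $y_x(t):=x+ct-L_x(t)+R_x(t)\ge0$ and
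$$(R_x,L_x)(t+s)=(R_x,L_x)(t)+(R_{y_x(t)},L_{y_x(t)})(s),\qquad s,t\ge0 .$$
The firm follows the plan of its initial reserve, and after each claim it starts the plan of the post-claim reserve. The resulting control must be admissible for every $x$.
\end{definition}

For such a strategy and $r\ge\delta$, let $J_r(x):=\E_x\int_0^\infty e^{-rt}(dL(t)-\phi\,dR(t))$. Since $L(t)\le x+ct+R(t)$,
\begin{equation}\label{apriori}
J_r(x)\le x+\frac cr-(\phi-1)\,\E_x\int_0^\infty e^{-rt}dR(t).
\end{equation}
We call $H:=J_\delta$ the \emph{firm value}. It is the function $\mathcal P^E$ by which \cite{YWZ} measure losses. If the current self uses the control $(R,L)$ and her successors use $\pi$, then averaging over the length of her present gives the reward
$$\mathcal P(x;(R,L),\pi)=\E_x\Big[\int_0^\infty e^{-qt}(dL(t)-\phi\,dR(t))+\lambda\beta\int_0^\infty e^{-qt}H(U(t))\,dt\Big].$$
By the Markov property and Fubini's theorem, her reward from following $\pi$ is
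\begin{equation}\label{mix}
V(x):=\mathcal P(x;\pi,\pi)=\beta J_\delta(x)+(1-\beta)J_q(x).
\end{equation}
Her expected discount function is thus $D(t):=\beta e^{-\delta t}+(1-\beta)e^{-qt}$. The strategy $\pi$ is an \emph{MPE} if $V(x)\ge\mathcal P(x;(R,L),\pi)$ for every $x\in\R$ and every admissible control $(R,L)$.

For a Borel function $h$ on $\R$ with at most linear growth, write $\tilde h(x):=h(x)-x$ and
$$Th(x):=\int_0^\infty h(x-z)F(dz),\qquad \G_rh:=c+pTh-(p+r)h,\qquad \G:=\G_\delta .$$
Primes denote right derivatives. If $\mathcal A$ is the generator of $X$, then $(\mathcal A-r)h=c(h'-1)+\G_rh$. For $h$ Lipschitz and piecewise $C^1$, we have $(\G_rh)'=pTh'-(p+r)h'$, and $Th'$ is continuous. We often use the following consequence of the definition of $\G$:
\begin{equation}\label{comp}
h_2-h_1\text{ non-decreasing on }(-\infty,x]\quad\Longrightarrow\quad \G h_2(x)\le\G h_1(x)-\delta\,(h_2-h_1)(x).
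\end{equation}

\section{Equilibrium results}

\subsection{A class of gradual payout strategies}\label{s:class}

\begin{definition}
Let $b\ge0$, and let $\rho:[0,b]\to[0,c]$ be continuous and positive on $[0,b)$, with $\rho(b)=0$. The strategy $\pi(b,\rho)$ injects exactly the amount of each deficit, pays out any excess over $b$ at once, and pays dividends at the rate $c-\rho(U)$ while $U\in[0,b]$.
\end{definition}

Between claims the reserve solves $y'=\rho(y)$, and it stays at $b$ if it gets there. The double-barrier strategy $\pi^{0,B}$ is the case where $b=B$ and $\rho=c$ on $[0,B)$. We denote its functions $J_r,H,V$ by $J_r^B,H_B,V_B$, and we put
$$w_B:=H_B',\qquad u_B:=V_B',\qquad v(B):=H_B(0).$$

Let $W_r$ be the $r$-scale function of $X$ and $Z_r(x):=1+r\int_0^xW_r(y)dy$. The function $W_r$ vanishes on $(-\infty,0)$ and is strictly increasing and $C^1$ on $[0,\infty)$, with $W_r(0)=1/c$. Both $W_r$ and $Z_r$ solve $ch'=(p+r)h-pTh$ on $[0,\infty)$. The next lemma collects results of \cite{APP} and direct consequences of them.

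\begin{lem}\label{l:barrier}
(i) For $B\ge0$ we have $c((J_r^B)'-1)+\G_rJ_r^B=0$ on $[0,B]$. With $\kappa:=\inf\{t\ge0:X(t)\notin[0,B)\}$,
\begin{equation}\label{deriv}
(J_r^B)'(x)=\phi Z_r(x)+\frac{1-\phi Z_r(B)}{W_r(B)}W_r(x)
=\E_x\big[e^{-r\kappa}\big(1+(\phi-1)\mathbf 1_{\{X(\kappa)<0\}}\big)\big],\quad x\le B .
\end{equation}
Moreover, $J_r^0(x)=x+(c-\phi pm)/r$ for $x\ge0$.

\noindent(ii) If $p(\phi-1)\le r$, then $\pi^{0,0}$ is optimal among admissible controls at the discount rate $r$. At the rate $\delta$, the strategy $\pi^{0,b^E}$ is optimal for a level $b^E\in(0,\infty)$ such that $v$ is continuous and strictly increasing on $[0,b^E]$. We have $pTw_{b^E}(b^E)=p+\delta$, and $\G H_{b^E}\le0$ on $[0,\infty)$.

\noindent(iii) For $B\in[0,b^E]$,
\begin{equation}\label{wB}
w_B=\big(w_{b^E}-\delta\,(v(b^E)-v(B))\,W_\delta\big)\vee1 .
\end{equation}
This function is non-increasing in $x$ and non-decreasing in $B$, and $1<w_B\le\phi$ on $(-\infty,B)$.
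\end{lem}

The next two lemmas give sufficient conditions for equilibrium within our class, and necessary conditions for an arbitrary strategy.

\begin{lem}\label{l:verify}
Let $H,V$ be Lipschitz functions on $\R$ with slope $\phi$ on $(-\infty,0)$ and slope $1$ on $[b,\infty)$. Suppose that $H\in C^1[0,b)$, $V\in C^1[0,\infty)$, and
\begin{itemize}
\item[(a)] $\rho(H'-1)+\G H=0$ on $[0,b]$;
\item[(b)] $1\le V'\le\phi$, and $(c-\rho)(V'-1)=0$ on $[0,b]$;
\item[(c)] $c(V'-1)+\G_qV+\lambda\beta H\le0$ on $[0,\infty)$, with equality on $[0,b]$.
\end{itemize}
Then $\pi(b,\rho)$ is an MPE with firm value $H$ and reward $V$.
\end{lem}

\begin{lem}\label{l:nec}
For any MPE, the functions $H$ and $J_q$ have at most linear growth, and
\begin{gather}
z-x\le V(z)-V(x)\le\phi(z-x),\qquad x<z,\label{lip}\\
g:=\G_qV+\lambda\beta H\le0\quad\text{on }[0,\infty).\label{gneg}
\end{gather}
For every $x\in\R$ and $t\ge0$,
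\begin{align}
\tilde H(y_x(t))&=\tilde H(x)+(\phi-1)R_x(t)-\int_0^t\G H(y_x(s))\,ds,\label{pathH}\\
\tilde V(y_x(t))&=\tilde V(x)+(\phi-1)R_x(t)+\int_0^t|g(y_x(s))|\,ds.\label{pathV}
\end{align}
In particular, $\tilde V(y_x(t))$ is non-decreasing in $t$ and $\int_0^\infty|g(y_x(s))|\,ds<\infty$.
\end{lem}

\subsection{Markov equilibrium strategies}\label{s:mpe}

We first locate the double-barrier equilibrium. Define
$$\ell(B):=pTu_B(B)-(p+q-\lambda\beta),\qquad b^*:=\inf\{B\ge0:\ell(B)\le0\}.$$

\begin{lem}\label{l:ell}
The function $\ell$ is continuous and strictly decreasing, with $\ell(0)=\lambda\beta(1-\gamma)$ and $\ell(b^E)<0$. Hence $b^*<b^E$, and $b^*=0$ if and only if $\gamma\ge1$, that is,
$$\lambda\ge\lambda_0:=\frac{p(\phi-1)-\delta}{1-\beta}.$$
\end{lem}

Now fix $B\in[b^*,b^E]$. If future selves use a barrier $B>b^*$, the current self prefers a lower barrier $a$. We keep the firm value $H_B$ below $a$, and we change it above $a$ so that she is indifferent there between paying and retaining. Precisely, let
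$$\alpha:=\max_{0\le x\le B}\frac{1-u_B(x)}{W_q(x)}\ge0,$$
and let $a$ be the smallest maximizer. Define
$$\hat V(x):=\begin{cases}V_B(x)+\alpha Z_q(x)/q,&x\le a,\\ \hat V(a)+x-a,&x>a,\end{cases}
\qquad
\Gamma(x):=\begin{cases}H_B(x),&x\le a,\\ -\G_q\hat V(x)/(\lambda\beta),&x>a,\end{cases}$$
and put $\hat u:=\hat V'$.

\begin{lem}\label{l:reply}
(i) The function $\hat u$ is non-increasing, is continuous on $[0,\infty)$, and satisfies $\max\{1,\beta w_B,u_{b^*}\}\le\hat u\le\phi$.

\noindent(ii) The function $\Gamma$ is continuous, and $c(\hat u-1)+\G_q\hat V+\lambda\beta\Gamma=0$ on $[0,\infty)$. On $[a,\infty)$ its derivative is non-decreasing and is given by
\begin{equation}\label{Gprime}
\lambda\beta\,\Gamma'=p+q-pT\hat u .
\end{equation}
(iii) If $B=b^*$, then $a=B$ and $\hat V=V_B$. If $B>b^*$, then $b^*\le a<B$, $\Gamma\in C^1[0,\infty)$ and $\Gamma'(a)\ge w_B(a)>1$.
\end{lem}

The case $B=b^*$ gives the counterpart of the main theorem of \cite{YWZ}. It serves as our benchmark.

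\begin{lem}\label{l:bstar}
The strategy $\pi^{0,B}$, $B\ge0$, is an MPE if and only if $B=b^*$.
\end{lem}

To say how large $B$ can be taken, we impose a floor $\theta$ on the marginal firm value. For $B\in[0,b^E]$ and $\theta\in[1,k]$, let
$$H_{B,\theta}(x):=v(B)+\int_0^x(w_B(y)\vee\theta)\,dy,\quad x\in\R,\qquad M(B,\theta):=\sup_{x\ge0}\G H_{B,\theta}(x).$$
These objects do not involve $\lambda$ or $\beta$.

\begin{lem}\label{l:Btheta}
The supremum is attained in a compact interval that does not depend on $(B,\theta)$. The function $M(\cdot,\theta)$ is strictly decreasing and has a unique zero $B_\theta$. The map $\theta\mapsto B_\theta$ is continuous and non-increasing, with $B_1=b^E$, $B_k=0$, and $0<B_\theta<b^E$ for $1<\theta<k$.
\end{lem}

We set $B_\theta:=b^E$ for $\theta<1$ and $B_\theta:=0$ for $\theta>k$.

\begin{thm}\label{t:cont}
Suppose $\gamma<k$. There is $\bar B\in(b^*,b^E]$ with $\bar B\ge B_{1/\beta}$ such that, for every $B\in(b^*,\bar B]$, some strategy $\pi(b,\rho)$ with $b>B$ and $\rho\in C[0,b]$ is an MPE with $H(0)=v(B)$ and $H\ge H_B$. It is given by
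\begin{equation}\label{brho}
b=\inf\{x>a:\G\Gamma(x)\ge0\},\qquad \rho=\frac{-\G\Gamma}{\Gamma'-1}.
\end{equation}
For all $x\in\R$, this equilibrium satisfies
\begin{equation}\label{pareto}
H(x)-H_{b^*}(x)\ge v(B)-v(b^*)>0,\qquad V(x)-V_{b^*}(x)\ge\frac{\lambda\beta}{q}\big(v(B)-v(b^*)\big).
\end{equation}
\end{thm}

Under a barrier strategy the reserve reaches the barrier at speed $c$, which forces the marginal firm value there to be $1$. In Theorem \ref{t:cont} the speed tends to zero at $b$, and this boundary condition disappears. The main work in the proof is to show that $b$ is finite and that the dividend rate $c-\rho$ is non-negative, up to a level $B_{1/\beta}$ that does not depend on $\lambda$.

\subsection{Impact of present bias}\label{s:impact}

We now bound what any equilibrium can achieve.

\begin{thm}\label{t:bound}
Every MPE satisfies $H(0)\le v(B_\gamma)$. If $\gamma>1$, then moreover $H\le H_{B_\theta,\theta}$ on $\R$, where $\theta=\gamma\wedge k$. If $\gamma\ge1$, every MPE also satisfies $H(0)\ge v(0)$.
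\end{thm}

The idea is that a self is willing to keep the reserve at a level only if the firm value rises towards that level with average slope at least $\gamma$. Since a general plan need not converge to any level, the proof works with the monotone quantity in \eqref{pathV}.

The construction reaches the floor $1/\beta$, and the bound has the floor $\gamma$. The two meet as $\lambda\to\infty$. Let $\mathcal E(\lambda,\beta)$ be the set of values $H(0)$ over all MPE, and define the worst-case loss of the best equilibria by
$$\Lambda(\beta):=\sup_{\lambda>0}\big[v(b^E)-\sup\mathcal E(\lambda,\beta)\big].$$

\begin{thm}\label{t:loss}
(i) For $\lambda\ge\lambda_0$, the double-barrier MPE has $H(0)=v(0)$, and
$$[v(0),v(B_{1/\beta})]\subseteq\mathcal E(\lambda,\beta)\subseteq[v(0),v(B_\gamma)].$$
Hence $\mathcal E(\lambda,\beta)\to[v(0),v(B_{1/\beta})]$ in Hausdorff distance as $\lambda\to\infty$.

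\noindent(ii) For every $\lambda>0$ some MPE has $H(0)\ge v(B_{1/\beta})$, and
$$\Lambda(\beta)=v(b^E)-v(B_{1/\beta})>0 .$$
This is smaller than $v(b^E)-v(0)$ if and only if $\beta p\phi>p+\delta$.

\noindent(iii) The number $A:=w_{b^E}''(b^E-)$ exists and is positive. With $c,p,F,\delta,\phi$ fixed,
\begin{equation}\label{law}
\Lambda(\beta)\sim\frac{2(p+\delta)}{3c\,\delta\,W_\delta(b^E)}\sqrt{\frac2A}\;(1-\beta)^{3/2},\qquad\beta\uparrow1 .
\end{equation}
\end{thm}

The loss measure of \cite{YWZ}, at zero reserve, is $v(b^E)-v(b^*)$. Its supremum over $\lambda$ equals $v(b^E)-v(0)$ for every $\beta<1$. By \eqref{law}, the part of this loss that no equilibrium avoids tends to zero with the bias. The guarantee extends to other initial reserves: integrating \eqref{wB} shows that $H\ge H_B$ implies $H_{b^E}-H\le Z_\delta(b^E)\,(v(b^E)-v(B))$ on $\R$.

\section{Uniqueness of the equilibrium}\label{s:unique}

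Theorem \ref{t:cont} assumes $\gamma<k$. This condition has a direct meaning. If $\tau_1$ is the time of the first claim, then
\begin{equation}\label{first}
\phi\,\E[D(\tau_1)]-1=\beta k+(1-\beta)\frac{p\phi}{p+q}-1=\frac{\lambda\beta\,(k-\gamma)}{p+q}.
\end{equation}
So $\gamma<k$ says that a self with no reserve would set aside a marginal unit if she could be sure that it would be kept until the first claim. The condition cannot be weakened.

\begin{thm}\label{t:unique}
If $\phi\,\E[D(\tau_1)]\le1$, then $\pi^{0,0}$ is the only MPE. If $\phi\,\E[D(\tau_1)]>1$, then $\mathcal E(\lambda,\beta)$ contains an interval of positive length with left endpoint $v(b^*)$.
\end{thm}

In particular, whenever the double-barrier MPE holds any reserve, we have $\gamma<1<k$, and it is strictly dominated by other equilibria.

\section{The Exponential Claims Case}\label{s:example}

For exponential claims, $(Th)'=(h-Th)/m$. Together with Lemma \ref{l:barrier}(ii) and \eqref{Aformula} below, this gives $A=\delta/(cm)$ in \eqref{law}.

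We now give an equilibrium that can be checked by hand. Take
$$p=m=1,\qquad c=1.8,\qquad \phi=2,\qquad \delta=0.05,\qquad \lambda=20,\qquad \beta=0.75 .$$
Then $\gamma=1.27$, so $b^*=0$. The double-barrier MPE pays out all premiums and finances all claims by injections. It has $H_0(0)=-4$ and $V_0(0)\approx-3.00$.

Let $b=2$. On $[0,2]$ put
$$\Psi(x):=\frac{10-(10-x)e^{-x}-1.0025\,x}{15},\qquad \rho(x):=\frac{15\,(\Psi(2)-\Psi(x))}{5.05-e^{-x}},$$
$$H(x):=20\Psi(2)-4+\frac{20.05\,x-1+e^{-x}}{15},\qquad V(x):=x+\frac{15H(0)-0.2}{20.05}.$$
Extend $H$ and $V$ with slope $2$ to the left and slope $1$ to the right. Direct integration gives $\G H=\Psi-\Psi(2)$ and $\G_qV+15H=0$ on $[0,2]$. For $x>2$, the function $\G_qV+15H$ has derivative $e^{-x}-5.05<0$. Since $15\Psi'(x)=(11-x)e^{-x}-1.0025>0$ on $[0,2]$, the function $\rho$ decreases from $\rho(0)\approx1.707<c$ to $\rho(2)=0$. By Lemma \ref{l:verify}, $\pi(2,\rho)$ is an MPE.

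In this equilibrium the dividend rate rises from about $0.09$ at zero reserve to $1.8$ at the level $2$, and
$$H(0)\approx5.22,\qquad V(0)\approx3.89 .$$
Thus even the sign of the firm value depends on which equilibrium is played.

\section{Conclusion}\label{s:concl}

In the Cram\'er--Lundberg bailout problem under \eqref{standing}, the double-barrier equilibrium is either the only pure stationary MPE or is strictly dominated by a continuum of others. Over all lengths of the present, the best equilibria guarantee exactly the value $v(B_{1/\beta})$ at zero reserve, and the corresponding loss has order $(1-\beta)^{3/2}$ as $\beta\uparrow1$.

For a fixed $\lambda$ with $\gamma<k$, we have bounded the best value on both sides but have not determined it. Our arguments use the fact that dividends can hold the reserve still between claims. They do not cover a Brownian component or the spectrally positive model of \cite{YWZ}, and we have not considered randomized or history-dependent strategies.

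\section{Appendix}
\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}

\pf{Lemma \ref{l:barrier}}
(i) Let $\overline Z_r(x):=\int_0^xZ_r(y)dy$. By (5.4) and (5.5) of \cite{APP},
$$J_r^B(x)=\phi\Big(\overline Z_r(x)+\frac{c-pm}r\Big)+\frac{1-\phi Z_r(B)}{rW_r(B)}Z_r(x),\qquad x\le B .$$
The operator $\mathcal A-r$ annihilates both terms on $[0,\infty)$, by the martingale properties in (3.7) and Proposition 2 of that paper. Differentiation gives the first equality in \eqref{deriv}. The second follows from the two-sided exit identities (\citealp[Theorem 8.1]{Kyp})
$$\E_x[e^{-r\kappa};X(\kappa)=B]=\frac{W_r(x)}{W_r(B)},\qquad \E_x[e^{-r\kappa};X(\kappa)<0]=Z_r(x)-Z_r(B)\frac{W_r(x)}{W_r(B)}.$$

(ii) Put $K_r:=(\phi Z_r-1)W_r'-\phi rW_r^2$. Theorem 3 and Lemma 2 of \cite{APP} state that the barrier $\inf\{B>0:K_r(B)\le0\}$ is finite and optimal at the rate $r$, and that it is zero if and only if $p(\phi-1)\le r$. Let $b^E$ be this barrier for $r=\delta$. By (i),
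$$v'(B)=\frac{K_\delta(B)}{\delta W_\delta(B)^2},\qquad w_B'(B-)=-\frac{K_\delta(B)}{W_\delta(B)} .$$
So $v$ is strictly increasing on $[0,b^E]$, and $w_{b^E}'(b^E-)=0$. Differentiating the equation in (i) and using \eqref{mix}, we get, on $[0,B)$,
\begin{align}
cw_B'&=(p+\delta)w_B-pTw_B,\label{odew}\\
cu_B'&=(p+q)u_B-pTu_B-\lambda\beta w_B.\label{odeu}
\end{align}
Hence $pTw_{b^E}(b^E)=p+\delta$.

The optimal value $H_{b^E}$ is concave, because convex combinations of admissible controls are admissible. So $w_{b^E}$ is non-increasing, with values in $[1,\phi]$. On $[0,b^E]$ we have $\G H_{b^E}=-c(w_{b^E}-1)\le0$. On $[b^E,\infty)$ we have $(\G H_{b^E})'=pTw_{b^E}-(p+\delta)\le0$.

(iii) By (i), the function in parentheses in \eqref{wB} equals $w_B$ on $(-\infty,B]$. It is non-increasing and equals $1$ at $B$, which proves \eqref{wB}. For $B<b^E$ it is strictly decreasing on $[0,\infty)$, so $w_B>1$ to the left of $B$. For $B=b^E$, use $w_{b^E}\ge w_{B'}$ for all $B'<b^E$.
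\epf

\pf{Lemma \ref{l:verify}}
Take an admissible control and apply the change of variables formula to $e^{-qt}V(U(t))$. At a claim time, we account first for the claim and then for the control. Since $V$ has slopes in $[1,\phi]$ on $\R$, the control changes $V(U)$ by at most $\phi\,dR-dL$. The compensated claim terms form a martingale, because $V$ is Lipschitz and $m<\infty$. Thus (c) gives
$$V(x)\ge\E_x\Big[e^{-qt}V(U(t))+\int_0^te^{-qs}\big(dL(s)-\phi\,dR(s)+\lambda\beta H(U(s))\,ds\big)\Big].$$
Both $H$ and $V$ are bounded below on $[0,\infty)$. Letting $t\to\infty$, we find that $V(x)$ dominates the reward of the control against the continuation value $H$.

The strategy $\pi(b,\rho)$ is admissible, since its injections after time $0$ are bounded by the claims. Under it, $U$ stays in $[0,b]$, and lump sums change $H$ and $V$ by exactly $\phi\,\Delta R-\Delta L$. The same computation for $e^{-\delta t}H(U(t))$, with (a), gives $H=J_\delta$. By (b) and (c), $\rho(V'-1)+\G_qV+\lambda\beta H=0$ on $[0,b]$. So the displayed inequality is an equality under $\pi(b,\rho)$, and this strategy attains $V$.
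\epf

\pf{Lemma \ref{l:nec}}
A self at $z$ can pay $z-x$ at time $0$ and use the equilibrium control for $x$. A self at $x$ can inject $z-x$ and use the equilibrium control for $z$. This proves \eqref{lip}. By \eqref{apriori} and \eqref{mix}, the functions $H$, $J_q$ and $x\mapsto\E_x\int_0^\infty e^{-\delta t}dR(t)$ then have at most linear growth.

A self at $x\ge0$ can pay at the rate $c$ until the first claim and then follow the equilibrium. This is admissible by the growth bound, and it yields $(c+\lambda\beta H(x)+pTV(x))/(p+q)$. As this is at most $V(x)$, we obtain \eqref{gneg}.

For $r\in\{\delta,q\}$, conditioning on the first claim gives
$$J_r(x)=\int_0^te^{-(p+r)s}\big(dL_x(s)-\phi\,dR_x(s)+pTJ_r(y_x(s))\,ds\big)+e^{-(p+r)t}J_r(y_x(t)).$$
So $t\mapsto J_r(y_x(t))$ is c\`adl\`ag and locally of bounded variation, whether or not $J_r$ is continuous. Integration by parts yields
$$J_r(y_x(t))-J_r(x)=\phi R_x(t)-L_x(t)+\int_0^t\big((p+r)J_r-pTJ_r\big)(y_x(s))\,ds .$$
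Subtract $y_x(t)-x=ct-L_x(t)+R_x(t)$. For $r=\delta$ this gives \eqref{pathH}. Since $\beta\G_\delta J_\delta+(1-\beta)\G_qJ_q=g$, the weighted sum of the two cases gives \eqref{pathV}. The last assertion holds because $\tilde V\le c/\delta$ by \eqref{apriori}.
\epf

\pf{Lemma \ref{l:ell}}
Continuity follows from \eqref{deriv}, which also gives
$$u_B(x)=\E_x\big[D(\kappa)\big(1+(\phi-1)\mathbf 1_{\{X(\kappa)<0\}}\big)\big],\qquad \beta w_B\le u_B\le w_B .$$
Let $B<B'$ and $z>0$, and run the same claims from $B-z$ and from $B'-z$. If the first process leaves $[0,B)$ upwards, the second leaves $[0,B')$ upwards at the same time. Otherwise the first collects $\phi$, no later than the exit of the second. Hence $u_B(B-z)\ge u_{B'}(B'-z)$. The inequality is strict for $B<z<B'$, where the left side is $\phi$. Since $f>0$, the function $\ell$ is strictly decreasing.

Finally, $Tu_0(0)=\phi$ gives the value of $\ell(0)$. Lemma \ref{l:barrier}(ii) and $u_{b^E}\le w_{b^E}$ give $\ell(b^E)\le-\lambda(1-\beta)$.
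\epf

\pf{Lemma \ref{l:reply}}
We use a maximum principle. Let $x_1\ge0$, and let $h$ be bounded and Borel on $(-\infty,x_1]$ and continuous on $[0,x_1]$. Then
\begin{equation}\label{mp}
h\le0\text{ on }(-\infty,0)\cup\{x_1\}\ \text{ and }\ ch'\ge(p+q)h-pTh\text{ on }[0,x_1)\quad\Longrightarrow\quad h\le0 .
\end{equation}
Indeed, a positive maximum would be attained in $[0,x_1)$, and there we would have $ch'\ge qh>0$.

By the choice of $\alpha$, the function $u_B+\alpha W_q$ is at least $1$ on $[0,B]$ and equals $1$ at $a$. It solves \eqref{odeu} and agrees with $\hat u$ on $(-\infty,a]$. So $\hat u\ge1$, and $\hat u$ is continuous on $[0,\infty)$. We apply \eqref{mp} three times.
\begin{itemize}
\item Take $h=\hat u-\phi$ and $x_1=a$. Since $q\phi\ge\lambda\beta w_B$, we get $\hat u\le\phi$.
\item Take $h=\hat u(\cdot+z)-\hat u$ and $x_1=a-z$, where $0<z\le a$. The boundary conditions hold because $1\le\hat u\le\phi$, and the differential inequality holds because $w_B$ is non-increasing. So $\hat u$ is non-increasing.
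\item Take $h=u_{B'}-\hat u$ and $x_1=B'$, where $0\le B'\le a$. Since $w_{B'}\le w_B$, we get $u_{B'}\le\hat u$.
\end{itemize}
On $(-\infty,a]$ we have $\hat u\ge u_B\ge\beta w_B$. For $x>a$ we have $\beta w_B(x)\le\beta w_B(a)\le\hat u(a)=1$. This proves (i), once we know that $a\ge b^*$.

By Lemma \ref{l:barrier}(i) and $(\mathcal A-q)Z_q=0$, we have $c(\hat u-1)+\G_q\hat V+\lambda\beta H_B=0$ on $[0,a]$. As $\hat u(a)=1$, the two expressions for $\Gamma$ agree at $a$. Part (ii) follows, using that $\hat u$ is non-increasing.

Suppose $a<B$. The function $u_B+\alpha W_q$ attains its minimum over $[0,B]$ at $a$. So its derivative there is non-negative, and it is zero if $a>0$. By \eqref{odeu} and \eqref{Gprime}, this says that $\Gamma'(a)\ge w_B(a)$, with equality if $a>0$. Hence $\Gamma\in C^1[0,\infty)$. Also, using $u_a\le\hat u$,
$$\ell(a)\le pT\hat u(a)-(p+q-\lambda\beta)\le\lambda\beta(1-w_B(a))<0,$$
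so $a\ge b^*$. If $B=b^*$ this is impossible, so in that case $a=B$ and $\alpha=0$. If $B>b^*$, then \eqref{odeu} gives $cu_B'(B-)=-\ell(B)>0$. Thus $u_B<1$ just to the left of $B$, which forces $\alpha>0$ and $a<B$.
\epf

\pf{Lemma \ref{l:bstar}}
Let $B=b^*$. By Lemma \ref{l:reply}, $\hat V=V_B$, and $\Gamma'\ge\Gamma'(B)=1-\ell(B)/(\lambda\beta)\ge1$ on $[B,\infty)$. So $H_B\le\Gamma$, and Lemma \ref{l:verify} applies to $H_B$ and $V_B$.

Conversely, let $\pi^{0,B}$ be an MPE. Its function $g$ has $g(B)=0$ and $g'(B)=\ell(B)$, so \eqref{gneg} gives $\ell(B)\le0$. If $B>0$, then \eqref{lip} gives $u_B\ge1=u_B(B)$, so $\ell(B)=-cu_B'(B-)\ge0$. In either case $B=b^*$.
\epf

\pf{Lemma \ref{l:Btheta}}
Since $H_{B,\theta}$ has slope at least $1$,
$$\G H_{B,\theta}(x)\le c-\delta H_{B,\theta}(x)\le c-\delta v(0)-\delta x,\qquad x\ge0,$$
while $\G H_{B,\theta}(0)=-c(w_B(0)-1)\ge-c(\phi-1)$. So the supremum is attained in a fixed compact interval, and $M$ is continuous. By \eqref{comp} and Lemma \ref{l:barrier}, $M$ is strictly decreasing in $B$ and non-increasing in $\theta$. Also $M(0,\theta)\ge\G H_0(0)=0$ and $M(b^E,\theta)\le M(b^E,1)=0$. Hence $B_\theta$ is well defined, continuous and non-increasing, and $B_1=b^E$.

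For $\theta>1$, \eqref{comp} gives $\G H_{b^E,\theta}\le\G H_{b^E}-\delta(H_{b^E,\theta}-H_{b^E})$. Both terms on the right are non-positive. The first is negative on $[0,b^E)$ and the second on $[b^E,\infty)$, so $B_\theta<b^E$. Finally,
$$(\G H_{0,\theta})'(x)=(p+\delta)(k-\theta)-p(\phi-\theta)F(x),\qquad x\ge0 .$$
So $M(0,\theta)>0$ if and only if $\theta<k$.
\epf

\pf{Theorem \ref{t:cont}}
Let $B\in(b^*,b^E]$ and define $b$ and $\rho$ by \eqref{brho}.

\emph{Step 1: reduction.} We show that all the assertions hold provided that
\begin{equation}\label{feasible}
b<\infty\qquad\text{and}\qquad-\G\Gamma\le c(\Gamma'-1)\ \text{ on }[a,b].
\end{equation}
By Lemma \ref{l:reply}, $\Gamma'>1$ and $\Gamma'\ge w_B$ everywhere, and $\Gamma(B)>H_B(B)$. By \eqref{comp},
$$\G\Gamma\le-c(w_B-1)-\delta(\Gamma-H_B)<0\quad\text{on }[0,B].$$
Hence $b>B$. The function $\rho$ is continuous on $[0,b]$, positive on $[0,b)$ and zero at $b$. It equals $c$ on $[0,a)$, and it is at most $c$ on $[a,b]$ by \eqref{feasible}.

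Let $H=\Gamma$ on $(-\infty,b]$, extended with slope $1$, and let $V=\hat V$. Condition (a) of Lemma \ref{l:verify} holds by the definition of $\rho$. Condition (b) holds by Lemma \ref{l:reply}(i) and because $\hat u=1$ on $[a,b]$. Condition (c) holds by Lemma \ref{l:reply}(ii) and $H\le\Gamma$. So $\pi(b,\rho)$ is an MPE.

We have $H(0)=v(B)$ and $H'\ge w_B\ge w_{b^*}$, and all three slopes equal $\phi$ on $(-\infty,0)$. This gives $H\ge H_B$ and the first inequality in \eqref{pareto}. The second follows from the first and from $V(x)\ge\mathcal P(x;\pi^{0,b^*},\pi(b,\rho))$.

\emph{Step 2: \eqref{feasible} holds for $B$ close to $b^*$.} We have $\hat u\ge u_{b^*}$ and $\Gamma'\ge w_{b^*}\ge u_{b^*}$. By \eqref{Gprime}, on $[a,\infty)$,
$$(\G\Gamma)'=pT\Gamma'-(p+\delta)\Gamma'\ge\chi:=pTu_{b^*}-\frac{p+\delta}{\lambda\beta}\big(p+q-pTu_{b^*}\big).$$
The function $\chi$ is continuous and does not depend on $B$. If $b^*>0$, then $\ell(b^*)=0$ and $\chi(b^*)=\lambda(1-\beta)>0$. If $b^*=0$, then $\chi(0)=(p+\delta)(k-\gamma)>0$.

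Choose $\varepsilon>0$ with $\chi\ge\varepsilon$ on $[b^*,b^*+2\varepsilon]$. For $B\le b^*+\varepsilon$, the function $\G\Gamma$ is increasing on $[a,b^*+2\varepsilon]$ and rises there by at least $\varepsilon^2$. It starts from
$$\G\Gamma(a)=-c(w_B(a)-1)\ge-c(w_B(b^*)-1),$$
and the right side tends to $0$ as $B\downarrow b^*$. So $b\le b^*+2\varepsilon$ for all $B$ close enough to $b^*$. For such $B$ we have $-\G\Gamma\le c(w_B(a)-1)\le c(\Gamma'-1)$ on $[a,b]$.

\emph{Step 3: \eqref{feasible} holds for $b^*<B\le B_{1/\beta}$.} Put $\theta=1/\beta$. Here $B_\theta>0$, so $\theta<k$, and $M(B,\theta)\ge0$. Let $\bar b$ be the first point of $[0,\infty)$ at which $\G H_{B,\theta}\ge0$. Since $\G H_{B,\theta}\le\G H_B<0$ on $[0,B)$, we have $\bar b\ge B>a$.

Near $\bar b$ the slope of $H_{B,\theta}$ is $\theta$. So $\G H_{B,\theta}$ is differentiable at $\bar b$, and its derivative $pT(w_B\vee\theta)(\bar b)-(p+\delta)\theta$ is non-negative. The function $(w_B(x)/\vartheta)\vee1$ is non-increasing in both $x$ and $\vartheta$. Therefore
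\begin{equation}\label{key}
pT\Big(\frac{w_B}{\vartheta}\vee1\Big)(x)\ge p+\delta\qquad\text{for all }x\le\bar b\text{ and }1\le\vartheta\le\theta .
\end{equation}
Take $\vartheta=\theta$ and use $\hat u\ge(\beta w_B)\vee1$. Then \eqref{Gprime} gives $\Gamma'\le(q-\delta)/(\lambda\beta)=\theta$ on $[a,\bar b]$. Thus $H_{B,\theta}-\Gamma$ is non-negative and non-decreasing on $(-\infty,\bar b]$. By \eqref{comp}, $\G\Gamma(\bar b)\ge0$, so $b\le\bar b<\infty$.

Now fix $x\in[a,b]$. We compare $\Gamma$ with the function whose floor is $\vartheta:=\Gamma'(x)\in[w_B(a),\theta]$. Since $\Gamma'$ is non-decreasing on $[a,x]$, we have $\Gamma'\le w_B\vee\vartheta$ on $(-\infty,x]$. So \eqref{comp} gives $\G\Gamma(x)\ge\G H_{B,\vartheta}(x)$. Let $x_0:=\min\{y\ge0:w_B(y)\le\vartheta\}\le a$. Then $H_{B,\vartheta}=H_B$ on $(-\infty,x_0]$, and $\G H_{B,\vartheta}$ is non-decreasing on $[x_0,x]$ by \eqref{key}. Hence
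$$\G\Gamma(x)\ge\G H_B(x_0)=-c(w_B(x_0)-1)\ge-c(\Gamma'(x)-1).$$
This is \eqref{feasible}. Steps 2 and 3 together provide $\bar B$.
\epf

\pf{Theorem \ref{t:bound}}
If $\gamma\le1$, the upper bound is the optimality of $b^E$. So let $\gamma>1$, and put
$$\theta:=\gamma\wedge k,\qquad S:=H_{B_\theta,\theta},\qquad\bar a:=\min\{x\ge0:w_{B_\theta}(x)\le\theta\}.$$
The function $S$ has slopes in $[1,\phi]$ and is $C^1$ on $[0,\infty)$. It satisfies
$$\G S\le0\text{ on }[0,\infty),\qquad c(S'-1)=-\G S\text{ on }[0,\bar a),\qquad S'=\theta\text{ on }[\bar a,\infty).$$
Take any MPE and let $\Delta:=H-S$. This is bounded above on $\R$, because $H\le H_{b^E}$. Suppose that $\sup\Delta>0$, and set $\Delta_0:=\frac p{p+\delta}\sup\Delta<\sup\Delta$. For $z\ge0$,
\begin{equation}\label{gap}
-\G H(z)\ge\G S(z)-\G H(z)=(p+\delta)\Delta(z)-pT\Delta(z)\ge(p+\delta)(\Delta(z)-\Delta_0).
\end{equation}

\emph{Step 1: there is $x\ge\bar a$ with $\Delta(x)>\Delta_0$.} Choose $x_0\in\R$ with $\Delta(x_0)>\Delta_0$. Write $y=y_{x_0}$ and $t_1:=\inf\{t\ge0:y(t)\ge\bar a\}$. Since $\tilde S$ has slopes in $[0,\phi-1]$,
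$$\tilde S(y(t))\le\tilde S(x_0)+(\phi-1)R_{x_0}(t)+\int_0^tc\,(S'(y(s))-1)\,ds .$$
For $s<t_1$ the integrand is $-\G S(y(s))$. Subtract this inequality from \eqref{pathH} and use \eqref{gap}. For finite $t\le t_1$ we get
$$\Delta(y(t))-\Delta_0\ge\Delta(x_0)-\Delta_0+(p+\delta)\int_0^t(\Delta(y(s))-\Delta_0)\,ds .$$
By Gronwall's inequality, the left side is at least $(\Delta(x_0)-\Delta_0)e^{(p+\delta)t}$. Since $\Delta$ is bounded above, $t_1<\infty$. By right continuity, $x:=y(t_1)$ has the required properties.

\emph{Step 2: an estimate above $x$.} Put $\varepsilon:=(\Delta(x)-\Delta_0)/2$ and let $z\ge x$. By \eqref{lip},
$$\G_qV(x)-\G_qV(z)\ge(p+q-p\phi)(z-x)=\lambda\beta\gamma(z-x).$$
Since $\lambda\beta H=g-\G_qV$ and $g(x)\le0$, it follows that $H(z)-H(x)\ge\gamma(z-x)+g(z)/(\lambda\beta)$. Also $S(z)-S(x)=\theta(z-x)\le\gamma(z-x)$. So \eqref{gap} gives
\begin{equation}\label{above}
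-\G H(z)\ge(p+\delta)\Big(2\varepsilon-\frac{|g(z)|}{\lambda\beta}\Big),\qquad z\ge x .
\end{equation}

\emph{Step 3: the plan from $x$.} Now let $y=y_x$ and $h(t):=\tilde H(y(t))$. We show that $h(t)\to\infty$, which contradicts \eqref{apriori}.

Suppose first that $\tilde V(y(t_0))>\tilde V(x)$ for some $t_0$. Both $\tilde V$ and $t\mapsto\tilde V(y(t))$ are non-decreasing, so $y(t)>x$ for all $t\ge t_0$. Then \eqref{pathH}, \eqref{above} and $\int_0^\infty|g(y(s))|ds<\infty$ give $h(t)\to\infty$.

Otherwise, \eqref{pathV} shows that $R_x\equiv0$ and that $g(y(t))=0$ for almost every $t$. Then $h$ is locally absolutely continuous, $h(0)=\tilde H(x)$, and $h'(t)=-\G H(y(t))$ almost everywhere. We claim that $h'(t)\ge(p+\delta)\varepsilon$ for almost every $t$ with $h(t)\ge h(0)-\varepsilon$. If $y(t)\ge x$, this follows from \eqref{above}. If $y(t)<x$, then, as $\tilde S$ is non-decreasing,
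$$\Delta(y(t))=h(t)-\tilde S(y(t))\ge h(0)-\varepsilon-\tilde S(x)=\Delta_0+\varepsilon,$$
and the claim follows from \eqref{gap}. So $h$ never falls to $h(0)-\varepsilon$, and it grows at least linearly. We conclude that $H\le S$. In particular $H(0)\le v(B_\theta)=v(B_\gamma)$.

\emph{The lower bound.} Let $\gamma\ge1$. Then $p(\phi-1)<q$, so Lemma \ref{l:barrier} gives
\begin{equation}\label{Jq}
J_q(x)\le x+\delta v(0)/q,\qquad x\ge0 .
\end{equation}
By \eqref{lip}, $TV(0)\ge V(0)-\phi m$. Using $g(0)\le0$ and $c-\phi pm=\delta v(0)$, and then \eqref{mix} and \eqref{Jq}, we obtain
\begin{equation}\label{chain}
\delta v(0)+\lambda\beta H(0)\le qV(0)\le q\beta H(0)+(1-\beta)\delta v(0).
\end{equation}
The inequality between the outer terms is $H(0)\ge v(0)$.
\epf

\pf{Theorem \ref{t:loss}}
(i) and (ii). By Lemma \ref{l:bstar}, $v(b^*)\in\mathcal E(\lambda,\beta)$. If $B_{1/\beta}>b^*$, then $\gamma<1/\beta<k$, and Theorem \ref{t:cont} shows that $\mathcal E(\lambda,\beta)$ contains $[v(b^*),v(B_{1/\beta})]$. So for every $\lambda$ some MPE has $H(0)\ge v(B_{1/\beta})$. For $\lambda\ge\lambda_0$ we have $b^*=0$, which gives the first inclusion in (i). The second is Theorem \ref{t:bound}. As $\lambda\to\infty$, Lemma \ref{l:Btheta} gives $v(B_\gamma)\to v(B_{1/\beta})$. This proves the convergence and the formula for $\Lambda$. Finally, $B_{1/\beta}<b^E$, and $B_{1/\beta}>0$ exactly when $\beta k>1$.

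(iii) Write $w=w_{b^E}$, $W=W_\delta$ and $Z=Z_\delta$. Since $w'(b^E-)=0$, the function $w$ is $C^1$ on $[0,\infty)$. So
$$(Tw)'(x)=-(\phi-w(0))f(x)+\int_0^xw'(x-z)f(z)\,dz$$
is continuous on $(0,\infty)$. It is negative at $b^E$, because $f>0$, $w'\le0$ and $w(0)>w(b^E)$. Differentiating \eqref{odew} gives
\begin{equation}\label{Aformula}
A=-\frac pc\,(Tw)'(b^E)>0,\qquad w(x)-1\sim\frac A2(b^E-x)^2\quad\text{as }x\uparrow b^E .
\end{equation}
Recall that $\G H_{b^E}=-c(w-1)$ on $[0,b^E]$ and that $(\G H_{b^E})'=p\,(Tw-Tw(b^E))$ on $[b^E,\infty)$. Let $I\subset[0,\infty)$ be a compact interval containing $[0,b^E]$ and the maximizers of Lemma \ref{l:Btheta}. Then there is $c_1>0$ such that
\begin{equation}\label{quad}
w(x)-1\ge c_1(b^E-x)^2\ \text{ on }[0,b^E],\qquad \G H_{b^E}(x)\le-c_1(x-b^E)^2\ \text{ on }I .
\end{equation}

Let $\theta=1/\beta=1+\varepsilon$ with $\varepsilon\downarrow0$, and put $\eta:=\Lambda(\beta)=v(b^E)-v(B_\theta)$. By Lemma \ref{l:Btheta}, $\eta\to0$. The function $Q:=H_{B_\theta,\theta}-H_{b^E}+\eta Z$ vanishes on $(-\infty,0]$. By \eqref{wB} and $(p+\delta)Z-pTZ=c\delta W$, we have on $[0,\infty)$
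\begin{align}
Q'&=\big(\varepsilon+\eta\delta W-(w-1)\big)^+,\label{Qprime}\\
\G H_{B_\theta,\theta}&=\G H_{b^E}+c\delta\eta W-(p+\delta)Q+pTQ.\label{expand}
\end{align}
The maximum of the left side of \eqref{expand} is zero. Evaluating at $b^E$ gives
\begin{equation}\label{etaup}
c\delta W(b^E)\,\eta\le(p+\delta)Q(b^E).
\end{equation}
By \eqref{quad} and \eqref{Qprime}, $Q(b^E)=O((\varepsilon+\eta)^{3/2})$. Since $\eta\to0$, \eqref{etaup} implies $\eta=O(\varepsilon^{3/2})$. It follows that $Q'=O(\varepsilon)$ on $I$ and that $Q$ vanishes to the left of $b^E-O(\sqrt\varepsilon)$. By \eqref{Aformula} and \eqref{Qprime},
\begin{equation}\label{Qasym}
Q(b^E)\sim\int_0^\infty\Big(\varepsilon-\frac A2t^2\Big)^+dt=\frac23\sqrt{\frac2A}\;\varepsilon^{3/2}.
\end{equation}

For the reverse of \eqref{etaup}, let $x_\varepsilon\in I$ be a point where \eqref{expand} vanishes. Since $0\le TQ\le Q$, \eqref{quad} gives $c_1(x_\varepsilon-b^E)^2\le c\delta\eta W(x_\varepsilon)$. So $|x_\varepsilon-b^E|=O(\varepsilon^{3/4})$. Consequently
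$$Q(x_\varepsilon)=Q(b^E)+O(\varepsilon^{7/4}),\qquad TQ(x_\varepsilon)\le F\big(O(\sqrt\varepsilon)\big)\,Q(x_\varepsilon)=o(\varepsilon^{3/2}).$$
As $\G H_{b^E}\le0$, \eqref{expand} at $x_\varepsilon$ yields $c\delta W(x_\varepsilon)\,\eta\ge(p+\delta)Q(b^E)-o(\varepsilon^{3/2})$. Together with \eqref{etaup}, \eqref{Qasym} and $\varepsilon\sim1-\beta$, this proves \eqref{law}.
\epf

\pf{Theorem \ref{t:unique}}
By \eqref{first}, the second assertion follows from Lemma \ref{l:bstar} and Theorem \ref{t:cont}. For the first, let $\gamma\ge k$. Then $b^*=0$, so $\pi^{0,0}$ is an MPE.

Take any MPE. By Theorem \ref{t:bound}, $H(0)=v(0)$ and $H(x)\le H(0)+kx$ for $x\ge0$. Both inequalities in \eqref{chain} are then equalities. With \eqref{mix} and \eqref{Jq}, this gives $V(x)\le V(0)+kx$ for $x\ge0$. Combining this with \eqref{lip}, we get
$$V(x-z)-V(-z)\le\phi x-(\phi-k)(x-z)^+,\qquad x,z\ge0 .$$
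Since $g(0)\le0$ and $V(x)-V(0)\ge x$, it follows that for $x\ge0$,
$$g(x)\le g(x)-g(0)\le\lambda\beta(k-\gamma)x-p(\phi-k)\E(x-\xi_1)^+\le-p(\phi-k)\E(x-\xi_1)^+ .$$
Thus $|g|$ is bounded away from zero on $[\varepsilon,\infty)$ for each $\varepsilon>0$.

Fix $x\in\R$. By Lemma \ref{l:nec}, $\liminf_{t\to\infty}y_x(t)=0$. Passing to the limit in \eqref{pathV} along a suitable sequence gives
$$\tilde V(0)-\tilde V(x)=(\phi-1)R_x(\infty)+\int_0^\infty|g(y_x(s))|\,ds .$$
With $x^-:=\max\{-x,0\}$, the left side is at most $(\phi-1)x^-$ by \eqref{lip}, while $R_x(0)\ge x^-$. Hence $R_x\equiv x^-$ and $y_x=0$ almost everywhere. By right continuity, $y_x\equiv0$. This is the plan of $\pi^{0,0}$.
\epf

\end{document}
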